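# Query lower bounds for convex optimization with outlier noise of any shape

Claude

*Autonomous unpublished manuscript*

## Abstract

De, Khanna, Li and Nikpey studied the minimization of a smooth, strongly convex function whose values are corrupted on a set with the volume of a radius-$K$ ball. In high dimension the optimal distance to the minimizer is $\Theta(K\sqrt\kappa)$, where $\kappa$ is the condition number. Their lower bound corrupts a long, thin ellipsoid. We ask how far their guarantee can be improved for other shapes.

For $\kappa\ge2$ we prove a lower bound for every closed corrupted set and every query budget. It is expressed through polytopes with few facets that enclose convex subsets of the set. An algorithm that knows the set, and has unrestricted computation, matches it up to a constant factor in distance and a polynomial factor in queries.

For example, if only a known ball of radius $K$ in $\mathbb R^d$ is corrupted, unlimited queries give distance $O(K)$. With $Q\ge d$ queries and an initial distance bound of at least $K\sqrt\kappa$, the distance is $\Omega(K\sqrt{\min\{\kappa,\,1+d/\log Q\}})$. This is tight once $Q$ exceeds a fixed polynomial.

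## 1 Introduction

A function $f:\mathbb R^d\to\mathbb R$ is *$(\alpha,\beta)$-nice* if it is $\alpha$-strongly convex and $\beta$-smooth. Write $x^*$ for its minimizer and $\kappa=\beta/\alpha$. Exact function values locate $x^*$ to any accuracy with polynomially many queries. Under *outlier noise*, an adversary replaces the values on a set $\mathcal C$ by arbitrary numbers. When only the volume of $\mathcal C$ is constrained, the following is known.

**Theorem 1.1** (De, Khanna, Li and Nikpey [6]). *Let $d\ge100\log(\kappa+1)$, let $\kappa$ exceed an absolute constant, and let $\mathcal C$ have at most the volume of a radius-$K$ ball. Polynomially many queries suffice to get within $O(K\sqrt\kappa)$ of $x^*$. For a suitable ellipsoid $\mathcal C$, distance $\Omega(K\sqrt\kappa)$ is unavoidable with any number of queries.*

That ellipsoid has length of order $K\sqrt\kappa$ and contains both candidate minimizers. This is forced, because an unlimited algorithm that knows $\mathcal C$ can recognize a minimizer outside it. In particular, a corrupted *ball* of radius $K$ costs such an algorithm only distance $K$. One might therefore hope that efficient algorithms also avoid the factor $\sqrt\kappa$ unless $\mathcal C$ is elongated. We show that they do not, and we identify the property of $\mathcal C$ that decides the matter.

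**Our model.** Throughout, $\kappa\ge2$ and $\mathcal C\subseteq\mathbb R^d$ is closed. An algorithm receives $\alpha,\beta,R$ and a point $x_0$ with $\|x_0-x^*\|\le R$. It may query, anywhere in $\mathbb R^d$, a function $\hat f$ that equals $f$ outside $\mathcal C$. It has *error $E$* if on every such input it returns a point within $E$ of $x^*$ with probability at least $2/3$. We count only queries. Unless stated otherwise the algorithm knows $\mathcal C$, which makes lower bounds stronger.

**Our results.** For a nonempty compact convex set $A$, let $r(A)$ be the radius of the largest ball inside $A$. Let $D_N(A)\in[0,\infty]$ be the infimum of the diameters of intersections of at most $N$ closed halfspaces containing $A$, and put $D_\infty(A)=\operatorname{diam}A$. Define

$$\Lambda(\mathcal C,N)=\sup_{A\subseteq\mathcal C\text{ compact convex}}\ \min\bigl\{\sqrt\kappa\,r(A),\ D_N(A)\bigr\},$$

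with $\Lambda(\emptyset,N)=0$. Our two main theorems say that this is the optimal error, with facets playing the role of queries.

**Theorem 1.2** (Lower bound; see Theorem 3.1). *For every closed $\mathcal C$, every randomized algorithm with $Q\ge1$ queries has error $\Omega(\min\{R,\Lambda(\mathcal C,N)\})$, where $N=\lceil4Qd\ln(1+\sqrt\kappa)\rceil$.*

**Theorem 1.3** (Algorithm; see Theorem 4.1). *For every known closed $\mathcal C$, every finite $N\ge1$ and every $L$ with $\Lambda(\mathcal C,N)<L\le R$, a deterministic algorithm has error $O(L)$ with $N\cdot\operatorname{poly}(d,\log(\kappa R/L))$ queries.*

Both hold in every dimension, and $\mathcal C$ need not be convex, connected or bounded. The lower bound survives if a query outside $\mathcal C$ reveals all derivatives that $f$ has there. So, up to a constant factor in the error, neither randomization nor derivatives save more than a polynomial factor. For a ball we obtain the following tradeoff.

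**Theorem 1.4** (One corrupted ball). *Let $d\ge2$, let $\mathcal C$ be a ball of radius $K$, and let $R\ge K\sqrt\kappa$. Every algorithm with $Q\ge d$ queries has error*

$$\Omega\Bigl(K\sqrt{\min\{\kappa,\ 1+d/\log Q\}}\Bigr).$$

*There is an absolute constant $c_0$ such that, for $Q\ge(d\log(\kappa R/K))^{c_0}$, a deterministic algorithm attains this order even without knowing the center of the ball.*

Thus for $d\le Q\le2^{d/\kappa}$, the distance in Theorem 1.1 cannot be improved beyond a constant factor even for a known ball. Section 6 shows that no closed set has a larger gap between limited and unlimited queries, up to constants. Section 5 gives algorithms for unknown corrupted sets under additional assumptions.

**Our techniques.** For the lower bound, take a convex $A\subseteq\mathcal C$ and a function whose growth outside $A$ is governed by the distance to $A/2$. We plant a distant minimizer by adding one affine piece on the conjugate side. A query outside $A$ notices the change only if the planted point lies beyond one halfspace, which depends on the query. If few halfspaces could expose all planted points, they would bound a small polytope around $A$.

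The algorithm reverses this argument. To verify that a point is near $x^*$, it rules out a net of directions in which $x^*$ could be far away. It considers the points that are deep, in the halfspace sense, among the surviving candidates. These yield a convex body that is too large, as measured by $\Lambda$, to be fully corrupted. An uncorrupted gradient in that body either eliminates many candidates or refutes the point being tested.

**Prior work on noisy convex optimization.** The closest work is [6], whose lower bound uses two indistinguishable functions and so does not depend on the query budget. Their functions come from the interpolation theory of [16]. Ours are explicit, but use the same passage to convex conjugates.

For noise of bounded magnitude, an algorithm appears in [3], and query lower bounds in [14, 15] and more recently [7, 10]. We borrow from this line the idea of hiding a random direction behind a fixed reference function; [7] gives a version using support functions. Those results constrain the size of the noise rather than its location.

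The order $\sqrt{d/\log N}$ for approximating a ball by a polytope is classical [1, 5], and the block construction we use is Kochol's [9]. Brieden et al. [4] proved the corresponding oracle lower bound for estimating the diameter of a convex body. Halfspace depth is used for polytope approximation in [11].

Basu and Oertel [2] use centerpoints to minimize a convex function *over* an arbitrary closed set. Here the minimizer may lie where no query can be trusted. Also, their bounds for general sets can differ by an exponential factor, while ours differ polynomially for each set.

**Organization.** Section 2 collects standard facts. Sections 3 and 4 give the lower bound and the algorithm. Section 5 treats unknown sets, Section 6 computes examples, and Section 7 lists open questions. Deferred proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean, $\log$ has base 2, and $\mathcal B(x,r)$ is a closed ball. The support function of $A$ is $h_A(v)=\max_{a\in A}\langle v,a\rangle$. Implied constants are absolute.

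**Fact 2.1** ([12, Section 2.1]). *Let $f$ be $(\alpha,\beta)$-nice and $g=\nabla f(y)$. Then $\langle g,y-x^*\rangle$ is at least both $\alpha\|y-x^*\|^2$ and $\|g\|^2/\beta$. Hence*

$$\|g\|\ge\alpha\|y-x^*\|,\qquad \langle g,y-x^*\rangle\ge\|g\|\,\|y-x^*\|/\sqrt\kappa.\tag{1}$$

*Also $\frac\alpha2\|y-x^*\|^2\le f(y)-f(x^*)\le\frac\beta2\|y-x^*\|^2$. A difference quotient with step $s$ along a unit vector is within $\beta s/2$ of the directional derivative.*

The next fact is the usual duality between strong convexity and smoothness.

**Fact 2.2.** *For convex $\psi:\mathbb R^d\to\mathbb R$ and $M>0$, the function $x\mapsto\max_v\{\langle v,x\rangle-\psi(v)-\|v\|^2/(2M)\}$ is convex and $M$-smooth. Its gradient is the unique maximizing $v$.*

**Fact 2.3.** *A sphere of radius $s$ in $\mathbb R^d$ contains a $\rho$-net of at most $(1+2s/\rho)^d$ points.*

**Fact 2.4** (Rado [13]; Grünbaum [8]). *Every finite nonempty $F\subseteq\mathbb R^d$ has a centerpoint: a point $p\in\operatorname{conv}F$ such that each closed halfspace containing $p$ contains at least $|F|/(d+1)$ points of $F$. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

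We also use the greedy set cover argument in the following form.

**Lemma 2.5.** *Let $\mathcal S$ be a family of subsets of a finite nonempty set $Y$. Let $0<\epsilon<1$, and let $m\ge\epsilon^{-1}\ln|Y|$ be a positive integer. Either at most $m$ members of $\mathcal S$ cover $Y$, or some nonempty $Y'\subseteq Y$ satisfies $|S\cap Y'|\le\epsilon|Y'|$ for all $S\in\mathcal S$.*

*Proof.* If no such $Y'$ exists, we can repeatedly cover more than an $\epsilon$ fraction of the uncovered points. After at most $m$ steps, fewer than $|Y|e^{-\epsilon m}\le1$ remain. ∎

## 3 An $\Omega(\Lambda)$ lower bound

**Theorem 3.1.** *Let $Q\ge1$ and $N\ge4Qd\ln(1+\sqrt\kappa)$ be integers, or let $Q=N=\infty$. If $0<L<\Lambda(\mathcal C,N)$ and $L\le R$, then no randomized algorithm with $Q$ queries has error $L/65$.*

Put $\rho=L/\sqrt\kappa$. Choose a compact convex $A\subseteq\mathcal C$ with $r(A)\ge\rho$ and $D_N(A)>L$. After translating coordinates we may assume

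$$\mathcal B(0,\rho)\subseteq A\subseteq\mathcal B(0,L).$$

For the second inclusion, replace $A$ by $A\cap\mathcal B(0,L)$. If this changes $A$, the new set contains a point of norm $L$. Its diameter is then at least $L+\rho$, so $D_N(A)>L$ still holds. Writing $h=h_A$, we have

$$\rho\|v\|\le h(v)\le L\|v\|.\tag{2}$$

### 3.1 Points that are hard to expose

Say that a vector $v$ *exposes* a point $z$ if $\langle v,z\rangle>2h(v)$.

**Lemma 3.2.** *There is a finite nonempty set $Z$ of points of norm $L/2$ such that every $v$ exposes at most $|Z|/(4Q)$ of them. For $Q=\infty$, no $v$ exposes any of them.*

The proof, in Appendix A, applies Lemma 2.5 to a net of the sphere.

### 3.2 The hard functions

Let $M=\beta-\alpha\ge\beta/2$. For $z\in Z$ define

$$\psi_0(v)=\frac{h(v)}2,\qquad \psi_z(v)=\max\Bigl\{\frac{h(v)}2,\ \frac{\langle v,z\rangle}8+\frac{\alpha L^2}{16}\Bigr\}.$$

For $i\in\{0\}\cup Z$ let

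$$f_i(x)=\frac\alpha2\|x\|^2+\max_v\Bigl\{\langle v,x\rangle-\psi_i(v)-\frac{\|v\|^2}{2M}\Bigr\}.\tag{3}$$

These functions are $(\alpha,\beta)$-nice by Fact 2.2. Since $\psi_0$ is the support function of $A/2$,

$$f_0(x)=\tfrac\alpha2\|x\|^2+\tfrac M2\operatorname{dist}(x,A/2)^2 .$$

So $f_0$ is minimized at $0$. For $i=0$ the maximum in (3) is attained at $v(x)=M(x-\Pi(x))$, where $\Pi$ is the projection onto $A/2$.

The next two lemmas say that $f_z$ has a distant minimizer, yet agrees with $f_0$ at any query outside $A$ that fails to expose $z$. They are proved in Appendix A.

**Lemma 3.3.** *The minimizer of $f_z$ is $x_z=\frac M{8\beta}z$. In particular $L/32\le\|x_z\|\le L/16$.*

**Lemma 3.4.** *If $x\notin A$ and $v(x)$ does not expose $z$, then $f_z=f_0$ on a neighborhood of $x$.*

*Proof of Theorem 3.1.* Let $\hat f_z$ equal $f_0$ on $A$ and $f_z$ elsewhere. This is a valid oracle for $f_z$, and $f_0$ is a valid oracle for itself. The initial point $x_0=0$ is valid for all these functions.

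Suppose an algorithm has error $L/65$. Fix its random seed and run it on $f_0$. A query in $A$ has the same answer under every $\hat f_z$. By Lemmas 3.2 and 3.4, a query outside $A$ has the same answer for all but a $1/(4Q)$ fraction of $z\in Z$. Hence the whole run on $\hat f_z$ is identical for at least $3/4$ of the $z$. For $Q=\infty$ the oracles coincide everywhere.

With probability at least $2/3$ over the seed, the run on $f_0$ ends within $L/65$ of $0$. By averaging, for some $z$ the run on $\hat f_z$ ends there with probability at least $\frac23\cdot\frac34=\frac12$. Such an output is at distance at least $L/32-L/65>L/65$ from $x_z$, a contradiction. ∎

Lemma 3.4 gives agreement on a neighborhood. The proof therefore applies unchanged to oracles that also return derivatives, with the adversary answering according to $f_0$ on $A$.

## 4 An $O(\Lambda)$-close algorithm

**Theorem 4.1.** *Let $N\ge1$ be an integer and $\Lambda(\mathcal C,N)<L\le R$. Given $\mathcal C$, the deterministic algorithm LOCATE returns a point within $27L$ of $x^*$ using $O(Nd^4\log\kappa\,\log(\kappa R/L))$ queries.*

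Again put $\rho=L/\sqrt\kappa$. We first describe what one uncorrupted gradient tells us. We call the following operation a *probe*.

**Lemma 4.2.** *Let $\|x-y\|\le\rho$, and suppose we know a neighborhood of $y$ on which $\hat f=f$. With $d+1$ queries we can find a unit vector $u$ such that the convex, $\frac32$-Lipschitz function*

$$\phi(z)=\langle u,z-x\rangle+\frac{\|z-x\|}{2\sqrt\kappa}$$

*is at most $5\rho$ on $\mathcal B(x^*,\rho)$.*

Let $\delta=1/(N(d+1))$. For a finite nonempty $F$, let $\operatorname{core}(F)$ be the set of points $p$ such that every closed halfspace containing $p$ contains at least $\delta|F|$ points of $F$.

**Lemma 4.3.** *The set $\operatorname{core}(F)$ is nonempty, compact and convex. Every intersection of at most $N$ closed halfspaces that contains it also contains a point of $F$.*

---

**Algorithm 1: TEST$(c)$**

1. Let $F$ be a $\rho$-net of the sphere of radius $27L$ about $c$, as in Fact 2.3.
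2. If $F=\emptyset$, **accept**.
3. If $\operatorname{core}(F)\subseteq\mathcal B(c,12L)$, let $S=\operatorname{core}(F)$. Otherwise pick $p\in\operatorname{core}(F)$ with $\|p-c\|>12L$, and let $S=\{x\in[c,p]:11L\le\|x-c\|\le12L\}$.
4. Let $A=S+\mathcal B(0,\rho)$. Pick $y\in A\setminus\mathcal C$ and $x\in S$ with $\|x-y\|\le\rho$. Probe to obtain $\phi$.
5. If $\phi(c)>5\rho$, **return** $\Gamma=\{z:\phi(z)\le5\rho\}$.
6. Delete from $F$ every $z$ with $\phi(z)>7\rho$, and go to Line 2.

---

**Lemma 4.4.** *The body $A$ in Line 4 always satisfies $\min\{\sqrt\kappa\,r(A),D_N(A)\}\ge L$, so $y$ exists. TEST stops after $O(Nd^2\log\kappa)$ probes. If it accepts, then $\|c-x^*\|<27L$. Otherwise $\Gamma$ is a closed convex set that contains $\mathcal B(x^*,\rho)$ but not $c$.*

The three lemmas are proved in Appendix B. We now use TEST as the separation routine in the classical center-of-gravity method.

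---

**Algorithm 2: LOCATE$(x_0,R)$**

1. Let $P=\mathcal B(x_0,R+\rho)$.
2. Run TEST$(c)$, where $c$ is the centroid of $P$.
3. If it accepts, **return** $c$. Otherwise replace $P$ by $P\cap\Gamma$ and go to Line 2.

---

*Proof of Theorem 4.1.* By Lemma 4.4, any output is within $27L$ of $x^*$, and $P$ always contains $\mathcal B(x^*,\rho)$. Each returned $\Gamma$ lies in a halfspace with $c$ on its boundary. By Fact 2.4, each rejection multiplies the volume of $P$ by at most $1-1/e$. So there are $O(d\log(1+R/\rho))$ rounds. The total number of probes is at most

$$T=O\bigl(Nd^3\log\kappa\,\log(\kappa R/L)\bigr),\tag{4}$$

and each costs $d+1$ queries. ∎

**A note on running time.** LOCATE manipulates nets of exponential size and searches the complement of an arbitrary closed set. It shows that the query lower bound is tight up to the stated factors. We do not claim that it runs in polynomial time.

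## 5 Algorithms for an unknown corrupted set

In [6] the algorithm knows only a family of sets that contains $\mathcal C$. Theorem 3.1 applies to each member of such a family. We give two complementary upper bounds, proved in Appendix C.

The first concerns corruption at finite precision. It says that not knowing $\mathcal C$ costs no more than passing to unions of polynomially many members of the family.

**Theorem 5.1.** *Fix a grid of closed cubical cells of side $\tau$, and let $\mathcal F$ be any family of unions of cells. Let $0<L\le R$, let $N\ge1$ be an integer, let $T$ be as in (4), and put $m=\lceil3Td\ln(2+26L/\tau)\rceil$. Suppose*

$$\Lambda(\mathcal C_1\cup\dots\cup\mathcal C_m,N)<L\qquad\text{for all }\mathcal C_1,\dots,\mathcal C_m\in\mathcal F.$$

*Then a randomized algorithm that knows only $\mathcal F$ has error $27L$ against every $\mathcal C\in\mathcal F$, using $(d+1)T$ queries.*

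Under a volume constraint, taking $m$-fold unions changes $K$ to $Km^{1/d}$, which is at most $2K$ when $m\le2^d$. For translates of a symmetric convex body no unions are needed.

**Theorem 5.2.** *Let $d\ge2$, and let $\mathcal C_0=-\mathcal C_0$ be a known convex body with inradius $0<r\le R$. Suppose $\mathcal C$ lies in an unknown translate of $\mathcal C_0$. For every integer $N\ge1$ and every $L>\Lambda(\mathcal C_0,N)$, a deterministic algorithm has error $39L$ using $O(Nd^4\log^3(\kappa R/r))$ queries.*

## 6 Balls and other shapes

In this section $d\ge2$, $25d^2\le N<\infty$ and $n=1+d/\log N$. For compact convex $\mathcal C$, monotonicity gives $\Lambda(\mathcal C,N)=\min\{\sqrt\kappa\,r(\mathcal C),D_N(\mathcal C)\}$. The following estimates are of a classical type [1, 5, 9]. Proofs for this section are in Appendix D.

**Lemma 6.1.** *Every compact convex $A$ has $D_N(A)=O(\sqrt n\operatorname{diam}A)$. An ellipsoid $\mathcal E$ with semi-axes $a_1\ge\dots\ge a_d\ge0$ has*

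$$D_N(\mathcal E)=\Theta\Bigl(a_1+\sqrt{\textstyle\sum_ia_i^2/\log N}\Bigr).$$

**Proposition 6.2.** *Every closed $\mathcal C$ satisfies*

$$\Lambda(\mathcal C,\infty)\le\Lambda(\mathcal C,N)\le O\bigl(\sqrt{\min\{\kappa,n\}}\bigr)\,\Lambda(\mathcal C,\infty).$$

*The following values hold up to absolute constants.*

| $\mathcal C$ | $\Lambda(\mathcal C,\infty)$ | $\Lambda(\mathcal C,N)$ |
|---|---|---|
| Ball of radius $K$ | $K$ | $K\sqrt{\min\{\kappa,n\}}$ |
| Cube $[-K,K]^d$ | $K\sqrt{\min\{\kappa,d\}}$ | $K\sqrt{\min\{\kappa,d\}}$ |
| Ellipsoid | $\min\{a_d\sqrt\kappa,\ a_1\}$ | $\min\{a_d\sqrt\kappa,\ a_1+\sqrt{\sum_i a_i^2/\log N}\}$ |
| Spherical shell, outer radius $K$, thickness $t\le K/2$ | $\min\{t\sqrt\kappa,\sqrt{tK}\}$ | $\min\{t\sqrt\kappa,\sqrt{tKn}\}$ |

Taking $N\ge2^d$ in Theorem 4.1, and $Q=\infty$ in Theorem 3.1, shows that the optimal error with unlimited queries is of order $\min\{R,\Lambda(\mathcal C,\infty)\}$. The ball has the largest possible gap between the two columns. The ellipsoid with semi-axes $\frac K2(\sqrt\kappa,1,\dots,1)$ recovers the lower bound of [6].

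*Proof of Theorem 1.4.* For the lower bound, restrict to the subclass of functions with condition number $\kappa'=\min\{\kappa,d+1\}$. This leaves $\min\{\kappa,1+d/\log Q\}$ unchanged. Let

$$N=\max\{25d^2,\ \lceil4Qd\ln(1+\sqrt{\kappa'})\rceil\}.$$

Since $Q\ge d$, we have $\log N=O(\log Q)$. Apply Theorem 3.1 and Proposition 6.2 with $\kappa'$ in place of $\kappa$ and $L=\Lambda(\mathcal C,N)/2\le R$.

For the upper bound, apply Theorem 5.2 with $N=\lceil\sqrt Q\rceil$ and $L=2\Lambda(\mathcal C,N)$. If $c_0$ is large enough, then $N\ge25d^2$ and at most $Q$ queries are used. ∎

**Remark 6.3.** The minimizer itself need not be corrupted. In Section 3, take $Q$ finite, $A=\mathcal C=\mathcal B(0,K)$ and $32K<L<\Lambda(\mathcal C,N)$. Every $x_z$ is then outside $\mathcal C$, so $\hat f_z$ determines it exactly. An output $\hat x$ within $L/65$ of $x_z$ makes an angle below $30^\circ$ with $z$. Thus $\langle\hat x,z\rangle>\|\hat x\|L/4>2h(\hat x)$, and $\hat x$ exposes $z$. For each seed, the algorithm therefore succeeds on at most a $(Q+1)/(4Q)\le1/2$ fraction of the $\hat f_z$.

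## 7 Future directions

Theorems 3.1 and 4.1 leave a factor of $d^5$, apart from logarithms, between the query bounds. It would be useful to reduce it, and to find the classes of nonconvex sets for which the optimal error is attainable in polynomial time. For unknown sets, we do not know how far the number of unions in Theorem 5.1 can be reduced in general.

## A Missing proofs from Section 3

*Proof of Lemma 3.2.* Suppose $Q=N=\infty$. Then $\operatorname{diam}A>L$ and $0\in A$, so $A$ contains a point $z$ of norm $L/2$. For every $v$ we have $\langle v,z\rangle\le h(v)\le2h(v)$. Take $Z=\{z\}$.

For finite $Q$, let $Y$ be a $\rho$-net of the sphere of radius $L/2$ about $0$, with $|Y|\le(1+\sqrt\kappa)^d$. Apply Lemma 2.5 with $\epsilon=1/(4Q)$ and $m=N$ to the subsets exposed by single vectors. Its second alternative gives $Z$.

In the first alternative, at most $N$ nonzero vectors $v_j$ together expose all of $Y$. Let

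$$P=\{x:\langle v_j,x\rangle\le h(v_j)\text{ for all }j\}\supseteq A.$$

Any $y$ of norm $L/2$ is within $\rho$ of a point of $Y$ exposed by some $v_j$. By (2),

$$\langle v_j,y\rangle>2h(v_j)-\rho\|v_j\|\ge h(v_j).$$

So $P$ misses the sphere. Since $P$ is convex and contains $0$, it lies in $\mathcal B(0,L/2)$. This contradicts $D_N(A)>L$. ∎

*Proof of Lemma 3.3.* The bounds on $\|x_z\|$ follow from $\beta/2\le M\le\beta$. Put $v_z=-\alpha x_z$, so that $\|v_z\|\le\alpha L/16$. By (2),

$$\frac{h(v_z)}2\le\frac{\alpha L^2}{32}<\frac{\alpha L^2}{16}-\frac{\alpha L^2}{256}\le\frac{\langle v_z,z\rangle}8+\frac{\alpha L^2}{16}.$$

Thus $\psi_z$ is affine near $v_z$, with gradient $z/8$. For $x=x_z$, the gradient at $v_z$ of the concave function maximized in (3) is

$$x_z-\frac z8-\frac{v_z}M=\frac\beta Mx_z-\frac z8=0.$$

So $v_z$ is the maximizer, and Fact 2.2 gives $\nabla f_z(x_z)=\alpha x_z+v_z=0$. ∎

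*Proof of Lemma 3.4.* By convexity, $A/2+\mathcal B(0,\rho/2)\subseteq A$. Hence $\operatorname{dist}(x,A/2)>\rho/2$, and $v=v(x)$ satisfies

$$h(v)\ge\rho\|v\|>M\rho^2/2\ge\alpha L^2/4.$$

As $v$ does not expose $z$,

$$\frac{\langle v,z\rangle}8+\frac{\alpha L^2}{16}<\frac{h(v)}4+\frac{h(v)}4=\psi_0(v).$$

By continuity, $\psi_z(v(x'))=\psi_0(v(x'))$ for all $x'$ near $x$. Substituting $v(x')$ into (3) gives $f_z(x')\ge f_0(x')$. The reverse inequality holds everywhere, because $\psi_z\ge\psi_0$. ∎

## B Missing proofs from Section 4

*Proof of Lemma 4.2.* Query $y$ and $y+se_1,\dots,y+se_d$. Choose $s>0$ so that these points lie in the known neighborhood and $\beta s\sqrt d/2\le\alpha\rho/(4\sqrt\kappa)$. The vector $\tilde g$ of difference quotients is then within $\alpha\rho/(4\sqrt\kappa)$ of $g=\nabla f(y)$. Let $u=\tilde g/\|\tilde g\|$, or any unit vector if $\tilde g=0$. Put

$$\gamma(w)=\langle u,w\rangle+\|w\|/(2\sqrt\kappa),$$

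a convex, $\frac32$-Lipschitz function with $\gamma(0)=0$.

If $\|y-x^*\|\ge\rho$, then $\|g\|\ge\alpha\rho$, and

$$\Bigl\|u-\frac g{\|g\|}\Bigr\|\le\frac{2\|\tilde g-g\|}{\|g\|}\le\frac1{2\sqrt\kappa}.$$

With (1), this gives $\gamma(x^*-y)\le0$. If $\|y-x^*\|<\rho$, then $\gamma(x^*-y)\le\frac32\rho$.

For $z\in\mathcal B(x^*,\rho)$, the vectors $z-x$ and $x^*-y$ differ by at most $2\rho$. In both cases, $\phi(z)=\gamma(z-x)\le\frac32\rho+3\rho\le5\rho$. ∎

*Proof of Lemma 4.3.* By separation, $p\notin\operatorname{core}(F)$ exactly when $p\notin\operatorname{conv}F'$ for some $F'\subseteq F$ with $|F'|>(1-\delta)|F|$. So the core is an intersection of polytopes, hence compact and convex. It contains a centerpoint of $F$.

Suppose at most $N$ closed halfspaces contain the core and their intersection misses $F$. One of them, $H$, misses at least $|F|/N$ points of $F$. Let $p$ be a centerpoint of $F\setminus H$. Every closed halfspace containing $p$ contains at least $|F|/(N(d+1))$ points of $F$, so $p\in\operatorname{core}(F)\subseteq H$. But $p\in\operatorname{conv}(F\setminus H)$, which is disjoint from $H$. ∎

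*Proof of Lemma 4.4.* In both cases of Line 3, $S\subseteq\mathcal B(c,12L)$. Therefore

$$\|z-x\|\ge15L\qquad\text{for all }z\in F,\ x\in S.\tag{5}$$

*Line 4 can be executed.* If $S$ is the core, Lemma 4.3 and (5) give $D_N(S)\ge15L$. Otherwise $S$ is a segment of length $L$. In both cases $D_N(A)\ge L$ and $r(A)\ge\rho$. Since $\Lambda(\mathcal C,N)<L$, the body $A$ is not contained in $\mathcal C$. Since $\mathcal C$ is closed and known, Lemma 4.2 applies at any $y\in A\setminus\mathcal C$.

*Each iteration makes progress.* Suppose Line 5 does not return. We claim that the halfspace $H=\{z:\langle u,z-x\rangle\ge0\}$ meets the core. If $S$ is the core, then $x$ is a common point.

Otherwise $\|c-x\|\ge11L$, so $c\in H$ would give $\phi(c)\ge5.5\rho$ and Line 5 would have returned. Thus $c\notin H$. Since $x$ lies strictly between $c$ and $p$ and on the boundary of $H$, we get $p\in H$. This proves the claim.

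It follows that $H$ contains at least $\delta|F|$ points of $F$. By (5) each has $\phi\ge7.5\rho$ and is deleted. Initially $|F|\le(1+54\sqrt\kappa)^d$, so there are $O(\delta^{-1}d\log\kappa)=O(Nd^2\log\kappa)$ probes.

*The answer is correct.* The claims about $\Gamma$ follow from Lemma 4.2 and Line 5. Suppose $\|x^*-c\|\ge27L$. Let $q$ be the point of $[c,x^*]$ at distance $27L$ from $c$, and let $z^*$ be a point of the initial net within $\rho$ of $q$.

Whenever Line 6 is reached, $\phi(c)\le5\rho$ and $\phi(x^*)\le5\rho$. By convexity $\phi(q)\le5\rho$, and so $\phi(z^*)\le6.5\rho$. Hence $z^*$ is never deleted, and TEST does not accept. ∎

## C Missing proofs from Section 5

*Proof of Theorem 5.1.* Only Line 4 of TEST uses $\mathcal C$, and we replace it by a random choice. Let $Y$ be the set of cells that meet the interior of $A$. These cells cover $A$. Since $A\subseteq\mathcal B(c,13L)$, we have $|Y|\le(2+26L/\tau)^d$.

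Associate with each member of $\mathcal F$ the cells of $Y$ that it contains. No $m$ members cover $Y$. Otherwise their union would contain $A$, and would have $\Lambda\ge L$ by the first assertion of Lemma 4.4.

Lemma 2.5 now gives a nonempty $Y'\subseteq Y$ of which each member of $\mathcal F$ contains at most a $1/(3T)$ fraction. Pick a cell uniformly from $Y'$. Pick $y$ in the interior of both this cell and $A$, and probe using the interior of the cell as the neighborhood.

Whatever happened earlier, the chosen cell is contained in $\mathcal C$ with probability at most $1/(3T)$. If it is not contained in $\mathcal C$, its interior is disjoint from $\mathcal C$. Stop with an arbitrary output if a step is undefined or more than $T$ probes are requested. With probability at least $2/3$ all probes are uncorrupted, and the proof of Theorem 4.1 applies. ∎

*Proof of Theorem 5.2.* Take $x_0=0$ and $h=h_{\mathcal C_0}$. Fix a unit vector $v$, and put $w=h(v)\ge r$ and $t^*=\langle v,x^*\rangle$. We first estimate $t^*$ within $9w$. If $w>R$, the estimate $0$ suffices, so assume $w\le R$.

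*A sign test.* Let $y_t$ minimize $f$ on $H_t=\{x:\langle v,x\rangle=t\}$. Comparing $f(y_t)$ with $f(x^*+(t-t^*)v)$ by Fact 2.1 gives

$$\|y_t-x^*\|\le\sqrt\kappa\,|t-t^*|.\tag{6}$$

Also $\nabla f(y_t)=\lambda_tv$ for a scalar $\lambda_t$, and $\lambda_t(t-t^*)\ge\alpha(t-t^*)^2$. So if $|t-t^*|\ge w$, then $|\lambda_t|\ge\alpha w$ and $\lambda_t$ has the sign of $t-t^*$.

We use only $t\in3w\mathbb Z$ with $|t|\le16R$. For these, (6) gives $\|y_t-tv\|\le\|y_t\|\le18\sqrt\kappa R$. Let $s=r/(4\kappa)$. Run LOCATE inside $H_t$ from $tv$, with empty corrupted set, $N=1$ and target error $s$. Stop it at an arbitrary point of $H_t$ if it fails or exceeds its budget of $O(d^4\log^2(\kappa R/r))$ queries. Call the output $\hat y_t$, and report the sign of $\hat f(\hat y_t+sv)-\hat f(\hat y_t)$, breaking a tie arbitrarily.

If the slab between $H_t$ and $H_{t+s}$ misses $\mathcal C$, then $\|\hat y_t-y_t\|\le s$. The difference quotient is then within $\frac32\beta s<\alpha w$ of $\lambda_t$. At most one of these slabs meets $\mathcal C$, because $\mathcal C$ has width at most $2w<3w-s$ in direction $v$. At most one grid point has $|t-t^*|<w$. So at most two grid points report a wrong sign.

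*Bisection.* Label a grid point $t$ by the majority of the reports at $t,\ t\pm3w,\ t\pm6w$. The label is correct whenever $|t-t^*|>6w$. Start from the first grid points beyond $-(R+6w)$ and $R+6w$, whose labels are negative and positive. In $O(\log(2R/r))$ steps, bisection finds adjacent points $t$ and $t+3w$ labeled negative and positive. Then $|t-t^*|\le9w$. This used $O(d^4\log^3(\kappa R/r))$ queries.

Since $L>\Lambda(\mathcal C_0,N)$, one of the following two cases holds.

*Case $D_N(\mathcal C_0)<L$.* Take a polytope $P\supseteq\mathcal C_0$ of diameter less than $L$, defined by at most $N$ halfspaces with outer unit normals $v_j$. Compute the estimate $t_j$ for each. Output any $\hat x$ with $|\langle v_j,\hat x\rangle-t_j|\le9h(v_j)$ for all $j$; the point $x^*$ is one such. Then $\langle v_j,\hat x-x^*\rangle\le18h(v_j)$, so $(\hat x-x^*)/18\in P$. Since $0\in P$, the error is at most $18L$.

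*Case $\sqrt\kappa\,r<L$.* By symmetry of $\mathcal C_0$, some unit $v$ has $h(v)=r$. Compute its estimate $t$ and the points $\hat y_{t-3r},\hat y_t,\hat y_{t+3r}$. At least two come from uncorrupted hyperplanes. By (6) those two are within $12r\sqrt\kappa+s\le13L$ of $x^*$. Output either member of any pair among the three that is at distance at most $26L$. Every pair includes one of the two good points, so the error is at most $39L$. ∎

## D Missing proofs from Section 6

*Proof of Lemma 6.1.* Let $k=\lfloor\log_5\sqrt N\rfloor\ge1$, so $k=\Theta(\log N)$. Split the coordinates into consecutive blocks of size $k$, the last possibly smaller. In each block take a $\frac12$-net of the unit sphere together with its negatives. This gives at most $2d\,5^k\le N$ directions.

Let $P$ be the intersection of the supporting halfspaces of $A$ in these directions. Let $w_j$ be the diameter of the projection of $A$ onto block $j$. For $x,y\in P$ and each direction $v$ of that block,

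$$\langle v,x-y\rangle\le h_A(v)+h_A(-v)\le w_j .$$

Hence the $j$th block of $x-y$ has norm at most $2w_j$, and $D_N(A)\le2(\sum_jw_j^2)^{1/2}$. The first claim follows from $w_j\le\operatorname{diam}A$. For an ellipsoid centered at $0$ and written in its principal axes, $\sum_jw_j^2\le4(a_1^2+\sum_ia_i^2/k)$, which gives the upper bound.

For the lower bound, clearly $D_N(\mathcal E)\ge2a_1$. Let $P\supseteq\mathcal E$ be an intersection of at most $N$ closed halfspaces. Put $\theta=\sqrt{2\ln(20N)}$ and $X=(a_ig_i/\theta)_{i\le d}$, with independent standard Gaussians $g_i$.

The variance of $\langle v,X\rangle$ is $h_{\mathcal E}(v)^2/\theta^2$. So $X$ violates each halfspace with probability at most $e^{-\theta^2/2}$, and $\Pr[X\notin P]\le1/20$. Since $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$, the Paley–Zygmund inequality gives

$$\Pr\Bigl[\|X\|^2\ge\frac{\sum_ia_i^2}{2\theta^2}\Bigr]\ge\frac1{12}>\frac1{20}.$$

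Thus $P$ contains both $0$ and a point of norm $\Omega(\sqrt{\sum_ia_i^2/\log N})$. ∎

*Proof of Proposition 6.2.* For a compact convex $A$, put $\mu=\min\{\sqrt\kappa\,r(A),\operatorname{diam}A\}$, and note that $\mu\ge r(A)$. The quantity $\min\{\sqrt\kappa\,r(A),D_N(A)\}$ is at least $\mu$. It is at most $\sqrt\kappa\,\mu$, and by Lemma 6.1 it is $O(\sqrt n\,\mu)$. Taking suprema proves the inequalities.

The rows for the ball and the ellipsoid follow from Lemma 6.1. The cube has $2d\le N$ facets, so its $D_N$ equals its diameter $2K\sqrt d$.

A convex subset of the shell can be separated from the open inner ball. After a rotation it therefore lies in the cap $\{x:\|x\|\le K,\ x_1\ge K-t\}$, which is itself contained in the shell. This cap has inradius $t/2$. It contains a $(d-1)$-dimensional ball of radius $b=\sqrt{2Kt-t^2}=\Theta(\sqrt{tK})$, and it lies in $\mathcal B((K-t)e_1,b)$. So its diameter is $2b$, and by Lemma 6.1 its $D_N$ is $\Theta(b\sqrt n)$. This gives the last row. ∎
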